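# CROSS: Optimal Random-Walk Learning on Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In random-walk learning, a single token carries the model along a Markov chain that it does not control. Existing guarantees are slowed by the hitting time of the chain, or by its mixing time multiplied by a power of the network size. We determine the optimal convergence time, up to logarithmic factors, for every finite irreducible chain and arbitrary non-iid data. It is governed by a different parameter $\beta$, the largest *standard deviation* of a mean hitting time over the starting node. For strongly convex losses with condition number $\kappa$, the optimal number of steps is $\tilde\Theta(t_{\rm hit}+\beta\sqrt\kappa)$ plus a statistical term with linear speed-up. The same parameter governs convex and non-convex learning. Our algorithm, CROSS, corrects the average along one segment of the walk by using its intersections with a second segment. The matching lower bounds hold for all randomized algorithms with unlimited memory and message size.

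## I. Introduction

Devices at the network edge often need to train a common model without a parameter server. Gossip algorithms do so by keeping many links busy at once. Random-walk algorithms send one message at a time: a token carries the model and moves to a random neighbor at each step. They need no routing tables, but a walk can spend a long time in a region whose data are unrepresentative.

Gholami and Seferoglu [1] proposed DIGEST to obtain the speed of Gossip at the communication cost of a walk. All nodes keep computing while a stream carries the global model among them. Their stream is routed by depth-first search, and their rate depends on the longest interval between two visits to a node. For an unrouted walk, the analogous quantity is the largest mean hitting time $t_{\rm hit}$, which also appears in the analysis of Even [2].

This paper asks how fast *any* algorithm can learn from one unrouted stream, when all nodes may compute between visits. The answer is often much smaller than the known guarantees. Our contributions are as follows.

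- **Design of CROSS.** We give an unbiased estimator of a network average from two walk segments of length $n$. Its variance due to the walk is $O(\beta^2/n^2)$. We combine it with an accelerated method that refreshes gradients at several time scales. The token carries logarithmically many vectors.

- **Convergence analysis of CROSS.** We cover non-convex, convex and strongly convex losses. The chain may be periodic or non-reversible, and the diversity of the local losses need not be bounded.

- **Optimality of CROSS.** We prove matching lower bounds for each individual chain.

- **Evaluation of CROSS.** We compute the optimal rate on standard topologies. On a four-dimensional torus with $V$ nodes, the coefficient of $\sqrt\kappa$ drops from $V$ to $\sqrt V$, up to logarithms.

## II. Related Work

Stochastic gradient methods driven by a Markov chain were studied in [3]–[5] and accelerated in [6]. Their rates depend on a mixing time and on a bound on the gradients or their diversity. Walkman [7] and the token algorithms of [8] remove the diversity term, at a cost involving both the mixing time and $V$. Self-repellent walks [9] reduce the asymptotic variance by changing the walk, whereas here the walk is given.

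The closest work is [2]. Its MC-SAG algorithm has the non-convex rate $\tilde O(t_{\rm hit}/T)$. It also proves lower bounds for span algorithms, including $t_{\rm hit}\sqrt\kappa$ in the strongly convex case. These were extended to several tokens on a complete graph in [10]. Those lower bounds constrain only the smoothness of the global loss. We show that the hitting time is no longer the right coefficient when the local losses are smooth.

For independent uniform sampling, the optimal rates are known from finite-sum optimization [11]–[13]. Running those methods on one node per mixing time gives the coefficient $t_{\rm mix}\sqrt V$. To our knowledge, no tight result was known for general chains with smooth local losses.

We build on several existing ideas. Nested gradient estimates come from [14], momentum toward averaged anchors from Katyusha [11], and mixtures of proximal terms at several time scales from [15]. An error that is the product of two errors is the mechanism of doubly robust estimation [16]. Second moments of path intersections are studied in [17], and the hitting-time identities we use are classical [18]. Our lower bounds split the chain functions of [19], [20] between two groups of nodes, as in [2], [21], [22], and hide them by a random rotation, as in [12].

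## III. Design of CROSS

### A. Preliminaries

**Network Topology.** There are $V\ge2$ nodes. The token is at node $W_t$ in slot $t=1,2,\dots$, where $(W_t)$ is an irreducible Markov chain with transition matrix $P$ and stationary distribution $\pi$. The walk is independent of the data and of the algorithm. We write

$$\pi_{\min}=\min_v\pi_v,\qquad \rho=\sum_v\pi_v^2,\qquad \Lambda=\log_2(4/\pi_{\min}).$$

**Data.** Node $v$ draws independent samples $i$ from its own distribution $\mathcal D_v$. Sample $i$ has loss $f_i:\mathbb R^d\to\mathbb R$, and $f^v=\mathbb E_{i\sim\mathcal D_v}f_i$.

**Stochastic Optimization.** Starting from $x_0$, the nodes minimize $f=\sum_v\pi_vf^v$. Thus the stationary distribution equals the data weights, as with a Metropolis walk. In each slot, every node may draw one sample and evaluate its loss and gradient at two points. Nodes communicate only through the token, and the token holder produces the output. Algorithms may know $P$ and use shared randomness, unlimited memory and unlimited token size.

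**Hitting Times.** Let $h(u,v)$ be the expected number of steps from $u$ to $v$, with $h(v,v)=0$. Let $h^*$ be the same quantity for the reversed chain $P^*(u,v)=\pi_vP(v,u)/\pi_u$. Define

$$t_{\rm hit}=\max_{u,v}h(u,v),\qquad 
\beta^2=\max_v\max\Big\{\operatorname{Var}_{u\sim\pi}h(u,v),\ \operatorname{Var}_{u\sim\pi}h^*(u,v)\Big\}.$$

The two variances coincide for reversible chains.

**Notation.** Appendix A collects the main symbols.

### B. Averaging Along the Walk

**1) Overview.** Suppose each sample $i$ determines a vector $a(i)$, and we want $\bar a=\sum_v\pi_v\mathbb E_{i\sim\mathcal D_v}a(i)$. For a segment of $n$ slots, let $\nu(v)$ be the number of visits to $v$ divided by $n\pi_v$. The time average gives node $v$ the relative weight $\nu(v)$ instead of $1$. With an independent second segment, we use the weight

$$\nu+\nu'-\nu\nu'=1-(\nu-1)(\nu'-1).\tag{1}$$

The correction $\nu\nu'$ is supported where the two segments cross. The error is now a product of two independent centered errors.

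**2) Algorithm Design.** Alg. 1 implements (1). Counters are tagged with the number of the call, so old counters read as zero. The burn-in parameter $b$ is logarithmic and is fixed in Appendix B.

> **Algorithm 1:** $\mathrm{Average}(a,n)$
>
> 1. *Burn-in.* Repeat $b$ times: walk a number of steps chosen uniformly from $\{1,\dots,\lceil4\beta\rceil\}$.
> 2. For $n$ slots, the holder $v$ increments its counter $c_v$, draws a sample $i$, and adds $a(i)/n$ to a sum in the token.
> 3. Perform another burn-in.
> 4. For $n$ slots, the holder $v$ draws a sample $i$ and adds $\big(1-\frac{c_v}{n\pi_v}\big)a(i)/n$ to the sum.
> 5. Return the sum $\hat a$.

We also use a procedure $\mathrm{Sweep}(x,B)$. The token carries $x$ until it has visited every node, and each node averages $B$ sample gradients at $x$ in the background. After $B$ more slots, the token collects the $\pi$-weighted sum of these averages, again walking until it has visited every node.

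Sweep is unbiased for $\nabla f(x)$. From any start, a given node is reached within $2\lceil t_{\rm hit}\rceil$ steps with probability at least $1/2$. A union bound shows that Sweep takes $O(\Lambda t_{\rm hit})+B$ slots in expectation.

### C. Model Updates

**1) Overview.** Iterations $k=0,\dots,N-1$ are divided into consecutive blocks of length $2^\ell$ at each level $\ell=0,\dots,J$. Each level has a point $Y_k^\ell$ that is constant on its blocks. At the start of a level-$\ell$ block, the token computes

$$g_k^\ell=\begin{cases}\mathrm{Average}\big(i\mapsto\nabla f_i(Y_k^\ell)-\nabla f_i(Y_k^{\ell+1}),\ \lceil500\beta2^\ell\rceil\big),&\ell<J,\\ \mathrm{Sweep}(Y_k^J,B),&\ell=J.\end{cases}\tag{2}$$

It keeps this vector throughout the block. If the two points coincide, the call is skipped and $g_k^\ell=0$. The sum $g_k=\sum_\ell g_k^\ell$ estimates $\nabla f(Y_k^0)$. Apart from burn-in, each level below $J$ costs $O(\beta)$ slots per iteration. Let $J_0=\lceil\frac12\log_2(1/\pi_{\min})\rceil$.

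**2) Algorithm Design.** For an $L$-smooth, $\mu$-strongly convex problem, set

$$\kappa=L/\mu,\qquad\theta=\frac1{2\sqrt\kappa},\qquad J=\min\{J_0,\lceil\log_2(1/\theta)\rceil\}.$$

Let $N$ be the smallest multiple of $2^J$ with $N\ge12J/\theta$. Let $(p_0,\dots,p_J)$ be the probability vector proportional to $(1,2^{-1},\dots,2^{-(J-1)},J2^{-J})$. CROSS repeats Alg. 2, starting each epoch from the previous output.

> **Algorithm 2:** One epoch from $x_{\rm in}$
>
> For $k=0,\dots,N-1$:
>
> 1. For each $\ell$, let $X_k^\ell$ and $Z_k^\ell$ be the averages of the $x$- and $z$-iterates over the previous level-$\ell$ block. In the first block, both equal $x_{\rm in}$.
> 2. Set $\bar X_k=\sum_\ell p_\ell X_k^\ell$, $\bar Z_k=\sum_\ell p_\ell Z_k^\ell$ and $y_k=(1-\theta)\bar X_k+\theta\bar Z_k$.
> 3. Obtain $g_k$ from (2), with $Y_k^0=y_k$ and $Y_k^\ell=X_k^\ell$ for $\ell\ge1$.
> 4. Set $z_k=\bar Z_k-g_k/(2L\theta)$ and $x_k=(1-\theta)\bar X_k+\theta z_k$.
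>
> Return $x_{\rm out}=\frac1N\sum_kx_k$.

For non-convex losses, CROSS takes $J=J_0$ and iterates $x_{k+1}=x_k-g_k/(2L\sqrt J)$. Here $Y_k^\ell$ is the iterate at the start of the current level-$\ell$ block, and the output is a uniformly chosen iterate.

The token stores $O(\Lambda)$ vectors, and each node stores two vectors and a few scalars. CROSS does not use $P$. An upper bound on $\beta$ suffices, and the running time then scales with that bound.

## IV. Convergence Analysis of CROSS

Each part of our theorem uses some of the following assumptions.

1. **Mean-square smoothness.** For all $x,y$, $\sum_v\pi_v\|\nabla f^v(x)-\nabla f^v(y)\|^2\le L^2\|x-y\|^2$. This holds if every $f^v$ is $L$-smooth.
2. **Smooth convex samples.** Every $f_i$ is convex and $L$-smooth.
3. **Bounded local variance.** For all $v,x$, $\mathbb E_{i\sim\mathcal D_v}\|\nabla f_i(x)-\nabla f^v(x)\|^2\le\sigma^2$.
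4. **Strong convexity.** The global loss $f$ is $\mu$-strongly convex.

An *$\varepsilon$-solution* satisfies $\|\nabla f(x)\|^2\le\varepsilon$ in the non-convex case and $f(x)-f^*\le\varepsilon$ otherwise. Let $T^*$ be the least $T$ such that, in every dimension, some algorithm outputs an $\varepsilon$-solution after $T$ slots with probability at least $3/4$, for every admissible problem and starting node.

**Theorem 1.** *The following hold for every irreducible chain $P$, and CROSS attains the upper bounds.*

**Non-convex:** *Under Assumption 1, with exact local gradients, $f(x_0)-\inf f\le F$ and $\varepsilon\le LF$,*

$$T^*=\tilde\Theta\Big(t_{\rm hit}+\beta\frac{LF}{\varepsilon}\Big).$$

**Convex:** *Under Assumptions 2–3, with $\|x_0-x^*\|^2\le R$ and $\varepsilon\le LR/160$,*

$$T^*=\tilde\Theta\Big(t_{\rm hit}+\beta\sqrt{\frac{LR}{\varepsilon}}+\frac{\rho\sigma^2R}{\varepsilon^2}\Big).$$

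**Strongly convex:** *Under Assumptions 2–4, with $\kappa\ge4$, $f(x_0)-f^*\le F$, $\varepsilon\le F/20$ and $K=\lceil\log_2(20F/\varepsilon)\rceil$,*

$$c\Big[\Big(\frac{t_{\rm hit}}\Lambda+\frac{\beta\sqrt\kappa}{\sqrt\Lambda}\Big)K+\frac{\rho\sigma^2}{\mu\varepsilon}\Big]\le T^*\le C\Big[\Lambda\log\Big(\frac{\kappa K}{\pi_{\min}}\Big)\big(t_{\rm hit}+\beta\sqrt\kappa\big)K+\frac{\rho\sigma^2}{\mu\varepsilon}\Big].$$

*Here $c,C>0$ are absolute constants. The notation $\tilde\Theta$ hides polylogarithmic factors in $1/\pi_{\min}$ and in $LF/\varepsilon$ or $LR/\varepsilon$.*

The lower bounds involving $t_{\rm hit}$ and $\beta$ remain valid with any fixed number of exact local queries per slot. They also hold if the whole path of the token is announced in advance.

**Corollary 1.** *With balanced weights, $\rho=1/V$. In the strongly convex case, one unrouted stream therefore achieves the linear speed-up $T^*=\Theta(\sigma^2/(V\mu\varepsilon))$ once this quantity exceeds the first term of the upper bound. If only the token holder computes, at least $\sigma^2/(16\mu\varepsilon)$ slots are needed.*

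**Corollary 2.** *For every chain, $\frac14\pi_{\min}^{-1/2}\le\beta\le t_{\rm hit}$. If $P$ is reversible with eigenvalues $1=\lambda_1>\lambda_2\ge\cdots$, then $\beta\le(1-\lambda_2)^{-1}\pi_{\min}^{-1/2}$. If it is also transitive, then*

$$\beta^2=\sum_{j\ge2}(1-\lambda_j)^{-2}.\tag{3}$$

For lazy, reversible, transitive chains, the square root of (3) has the order of the worst-start expected time until the paths of two independent walks intersect [17]. On such networks, the optimal cost per gradient iteration is thus the intersection time, up to logarithms.

**Sketch of Proof of Theorem 1.** Complete proofs are in Appendix B. Write $\|\cdot\|_\pi$ for the norm of $L^2(\pi)$, and put $k_j(u,v)=P^j(u,v)/\pi_v-1$. Lemma 1 shows that $\beta$ controls the correlations of the walk. Lemmas 2 and 3 turn this into the upper bound.

**Lemma 1.**
*(a) For every node $u$ and finite interval $I$ of nonnegative integers, both $\sum_{j\in I}k_j(u,\cdot)$ and $\sum_{j\in I}k_j(\cdot,u)$ have $L^2(\pi)$ norm at most $2\beta$.*
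*(b) We have $\pi_{\min}^{-1/2}\le4\beta$, $\;t_{\rm hit}\le2\beta\pi_{\min}^{-1/2}$ and $h^*\le2t_{\rm hit}$.*

**Lemma 2.** *If the two segments in Alg. 1 are independent and start from $\pi$, then $\mathbb E\hat a=\bar a$ and*

$$\mathbb E\|\hat a-\bar a\|^2\le\Big(\frac{32\beta^2}{n^2}+\frac1n\Big)S(a),\qquad S(a):=\sum_v\pi_v\mathbb E_{i\sim\mathcal D_v}\|a(i)\|^2.$$

*If $a(i)$ depends only on the node, the factor improves to $16\beta^2/n^2$.*

The *ideal run* is the run in which each burn-in ends at a fresh independent sample from $\pi$.

**Lemma 3.** *Under Assumptions 2–4, an epoch of the ideal run satisfies*

$$\mathbb Ef(x_{\rm out})-f^*\le\frac{f(x_{\rm in})-f^*}4+\frac{84\rho\sigma^2}{\mu B'},\qquad B':=BN/2^J.$$

For the lower bound, consider disjoint nonempty sets of nodes $\mathcal A,\mathcal B$. A *switch* is a pair of consecutive visits to $\mathcal A\cup\mathcal B$ that lie in different sets. Call the sets *$s$-separated* if, for every $T$, the stationary walk makes at most $2T/s$ switches in $T$ slots in expectation. Their *mass* is $m=\min\{\pi(\mathcal A),\pi(\mathcal B)\}$.

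**Lemma 4.** *There are two $t_{\rm hit}$-separated singletons. There is also an $s$-separated pair with $s\le2t_{\rm hit}$ and $s\sqrt m\ge\beta/\sqrt{2\Lambda}$.*

We place a problem on $\mathcal A$ and $\mathcal B$ that needs about $\sqrt{\kappa m}$ switches to halve its error. This takes about $s\sqrt{\kappa m}$ slots, which is at least $\beta\sqrt{\kappa/(2\Lambda)}$.

## V. Evaluation of CROSS

Our evaluation is analytical. We compare CROSS with two baselines:

- **Covering:** MC-SAG [2], or Nesterov's method with one full sweep per gradient.
- **Subsampling:** Katyusha [11] or SPIDER [13], with one node per mixing time.

Table I gives the coefficient of $\sqrt\kappa$, or of $LF/\varepsilon$, for the lazy simple random walk. It omits the logarithmic overheads of the algorithms.

**Table I.** Network coefficient in the convergence time.

| Topology | Covering: $t_{\rm hit}$ | Subsampling: $t_{\rm mix}\sqrt V$ | CROSS and lower bound: $\beta$ |
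|---|---|---|---|
| Ring | $V^2$ | $V^{5/2}$ | $V^2$ |
| 2-D torus | $V\log V$ | $V^{3/2}$ | $V$ |
| 3-D torus | $V$ | $V^{7/6}$ | $V^{2/3}$ |
| 4-D torus | $V$ | $V$ | $\sqrt{V\log V}$ |
| Torus of fixed dimension $D\ge5$ | $V$ | $V^{1/2+2/D}$ | $\sqrt V$ |
| Bounded-degree regular expander | $V$ | $\sqrt V\log V$ | $\sqrt V$ |

The hitting and mixing times are standard [18], and the last column follows from Corollary 2. On a torus of side $n$, (3) has the order of $n^4\sum|k|^{-4}$, summed over $k\in\mathbb Z^D$ with $0<\|k\|_\infty\le n/2$.

Covering is nearly optimal in dimensions one and two, and subsampling is nearly optimal on expanders. On tori of dimension at least three, CROSS improves on both by a power of $V$. From dimension four on, the walk is as good as independent sampling up to logarithms, although its mixing time is polynomial in $V$.

## VI. Conclusion

We determined the optimal convergence time of single-stream random-walk learning on every network, up to logarithmic factors. The largest hitting time enters only additively, and the cost per iteration is the standard deviation $\beta$. Three questions remain open: the exact logarithms, the optimal rate for several interacting walks, and the non-convex rate when every $f^v$ is individually $L$-smooth. In the last case our upper bound applies, but our lower bound uses the larger class of Assumption 1.

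## References

[1] P. Gholami and H. Seferoglu, "DIGEST: Fast and communication efficient decentralized learning with local updates," arXiv:2307.07652, 2023.

[2] M. Even, "Stochastic gradient descent under Markovian sampling schemes," *ICML*, 2023.

[3] B. Johansson, M. Rabi, and M. Johansson, "A randomized incremental subgradient method for distributed optimization in networked systems," *SIAM J. Optim.*, 2010.

[4] T. Sun, Y. Sun, and W. Yin, "On Markov chain gradient descent," *NeurIPS*, 2018.

[5] G. Ayache and S. El Rouayheb, "Private weighted random walk stochastic gradient descent," *IEEE J. Sel. Areas Inf. Theory*, 2021.

[6] A. Beznosikov et al., "First order methods with Markovian noise: From acceleration to variational inequalities," *NeurIPS*, 2023.

[7] X. Mao et al., "Walkman: A communication-efficient random-walk algorithm for decentralized optimization," *IEEE Trans. Signal Process.*, 2020.

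[8] H. Hendrikx, "A principled framework for the design and analysis of token algorithms," *AISTATS*, 2023.

[9] J. Hu, V. Doshi, and D. Y. Eun, "Accelerating distributed stochastic optimization via self-repellent random walks," *ICLR*, 2024.

[10] T. Yeh and X. Chen, "Multi-token random-walk learning via meeting-triggered information exchange," arXiv:2610.14716, 2026.

[11] Z. Allen-Zhu, "Katyusha: The first direct acceleration of stochastic gradient methods," *JMLR*, 2018.

[12] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *NeurIPS*, 2016.

[13] C. Fang, C. J. Li, Z. Lin, and T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," *NeurIPS*, 2018.

[14] D. Zhou, P. Xu, and Q. Gu, "Stochastic nested variance reduction for nonconvex optimization," *JMLR*, 2020.

[15] J. Zhang and P. Jaillet, "Multi-timescale primal dual hybrid gradient with application to distributed optimization," arXiv:2506.15387, 2025.

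[16] J. M. Robins, A. Rotnitzky, and L. P. Zhao, "Estimation of regression coefficients when some regressors are not always observed," *JASA*, 1994.

[17] Y. Peres, T. Sauerwald, P. Sousi, and A. Stauffer, "Intersection and mixing times for reversible chains," *Electron. J. Probab.*, 2017.

[18] D. Aldous and J. A. Fill, *Reversible Markov Chains and Random Walks on Graphs*, 2002.

[19] Y. Nesterov, *Introductory Lectures on Convex Optimization*, 2004.

[20] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[21] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

[22] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *ICML*, 2017.

## Appendix

### A. Notation Table

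| Symbol | Meaning |
|---|---|
| $P,\ \pi,\ W_t$ | Transition matrix, stationary distribution, token position |
| $h,\ h^*$ | Mean hitting times of the chain and its reversal |
| $t_{\rm hit},\ \beta$ | Largest mean hitting time, largest standard deviation |
| $\rho,\ \Lambda$ | $\sum_v\pi_v^2$ and $\log_2(4/\pi_{\min})$ |
| $J,\ N,\ K,\ B$ | Top level, iterations per epoch, epochs, batch size |
| $F,\ R$ | Bounds on the initial gap and squared distance |
| $s,\ m$ | Separation and mass of $(\mathcal A,\mathcal B)$ |

### B. Proof of Theorem 1

#### 1) The walk and the estimator

**Proof of Lemma 1.** Define

$$G(u,v)=\sum_w\pi_wh(w,v)-h(u,v),$$

and define $G^*$ from $h^*$ in the same way. The columns of $G$ and $G^*$ have $\pi$-mean zero and norm at most $\beta$. First-step analysis and the mean return time $1/\pi_v$ give

$$(I-P)G(\cdot,v)=\mathbf 1_v/\pi_v-1,\tag{4}$$

and likewise for $G^*$ and $P^*$. Since $P^*$ is the adjoint of $P$ in $L^2(\pi)$,

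$$G^*(v,u)=\langle G^*(\cdot,u),(I-P)G(\cdot,v)\rangle_\pi=\langle(I-P^*)G^*(\cdot,u),G(\cdot,v)\rangle_\pi=G(u,v).$$

Hence the rows of $G$ also have norm at most $\beta$.

By (4), $\sum_{j=j_1}^{j_2}k_j=P^{j_1}G-P^{j_2+1}G$. Each row of $P^jG$ is an average of rows of $G$, which proves the first bound in (a). Applying it to $P^*$ proves the second.

For (b), the stationary walk visits $v$ among its first $j$ positions with probability at most $j\pi_v$. Therefore

$$G(v,v)=\sum_w\pi_wh(w,v)\ge\sum_{j\ge1}(1-j\pi_v)_+\ge\frac1{2\pi_v}-\frac12.$$

Taking $\pi_v=\pi_{\min}\le1/2$ gives $\beta\ge\sqrt{\pi_v}\,G(v,v)\ge\frac14\pi_{\min}^{-1/2}$.

Next, $h(u,v)=G(v,v)-G(u,v)$ and $|G|\le\beta\pi_{\min}^{-1/2}$, which bounds $t_{\rm hit}$. Finally, $h^*(u,v)=G(v,v)-G(v,u)$ and $|G|\le t_{\rm hit}$, which bounds $h^*$. ∎

Corollary 2 follows. A random variable in $[0,2t_{\rm hit}]$ has standard deviation at most $t_{\rm hit}$. For reversible $P$ with orthonormal eigenfunctions $\varphi_j$, (4) gives

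$$\|G(\cdot,v)\|_\pi^2=\sum_{j\ge2}\frac{\varphi_j(v)^2}{(1-\lambda_j)^2},\qquad\text{where }\sum_j\varphi_j(v)^2=\frac1{\pi_v}.$$

In the transitive case, this norm does not depend on $v$, and averaging over $v$ gives (3).

**Proof of Lemma 2.** Stationarity gives $\mathbb E\nu(v)=1$ and

$$C(u,v):=\mathbb E(\nu(u)-1)(\nu(v)-1)=\frac1{n^2}\sum_{t=1}^n\Big[\sum_{j=0}^{n-t}k_j(u,v)+\sum_{j=1}^{t-1}k_j(v,u)\Big].$$

By Lemma 1,

$$\|C(u,\cdot)\|_\pi\le\frac{4\beta}n,\qquad C(u,u)\le\frac{4\beta}{n\sqrt{\pi_u}}\le\frac{16\beta^2}n.$$

Let $a_v=\mathbb E_{i\sim\mathcal D_v}a(i)$. By (1), the mean of $\hat a$ given the two paths is

$$\tilde a=\bar a-\sum_v\pi_va_v(\nu(v)-1)(\nu'(v)-1).$$

Independence of the paths gives $\mathbb E\tilde a=\bar a$. Using also $2\langle a_u,a_v\rangle\le\|a_u\|^2+\|a_v\|^2$ and the symmetry of $C$,

$$\mathbb E\|\tilde a-\bar a\|^2=\sum_{u,v}\pi_u\pi_v\langle a_u,a_v\rangle C(u,v)^2\le\sum_u\pi_u\|a_u\|^2\|C(u,\cdot)\|_\pi^2\le\frac{16\beta^2}{n^2}S(a).$$

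Given the paths, the samples are independent. Thus

$$\mathbb E\|\hat a-\tilde a\|^2\le\frac1n\sum_v\pi_v\big(1+C(v,v)\big)\mathbb E_{i\sim\mathcal D_v}\|a(i)\|^2\le\Big(\frac1n+\frac{16\beta^2}{n^2}\Big)S(a).$$

The two errors are orthogonal, and the second vanishes if $a(i)$ depends only on the node. ∎

Let $e_k^\ell$ be the error of $g_k^\ell$ in (2), so that $g_k=\nabla f(Y_k^0)+\sum_\ell e_k^\ell$. In the ideal run, each error has mean zero given everything that precedes its call. For $\ell<J$ we have $2^\ell\le\pi_{\min}^{-1/2}\le4\beta$. Since $32/500^2+4/500<1/108$, Lemma 2 gives

$$\mathbb E\|e_k^\ell\|^2\le\frac{\mathbb ES_k^\ell}{108\cdot4^\ell},\qquad S_k^\ell:=\sum_v\pi_v\mathbb E_{i\sim\mathcal D_v}\|\nabla f_i(Y_k^\ell)-\nabla f_i(Y_k^{\ell+1})\|^2.\tag{5}$$

At the top level, $\mathbb E\|e_k^J\|^2\le\rho\sigma^2/B$.

**From the ideal run to the real run.** By Lemma 1(a), one stage of a burn-in ends within total variation $\beta/\lceil4\beta\rceil\le1/4$ of $\pi$, from any start. A stage therefore contracts total variation distances by a factor $1/2$, and a full burn-in ends within $2^{-b}$ of $\pi$.

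A run of $N_{\rm tot}$ iterations has at most $4N_{\rm tot}$ burn-ins. Take $b=\lceil\log_2(80N_{\rm tot})\rceil$ and couple the endpoints of the burn-ins one at a time. With probability at least $19/20$, the two runs agree outside the burn-ins. We charge each burn-in its maximum length $b\lceil4\beta\rceil$.

#### 2) Upper bounds

**Proof of Lemma 3.** The normalizing constant of $p$ lies in $[1,3]$. Hence

$$p_\ell\ge\frac{2^{-\ell}}3,\qquad p_\ell\le2p_{\ell+1},\qquad p_J\ge\frac{J2^{-J}}3,\qquad\sum_\ell p_\ell2^\ell\le2J.\tag{6}$$

Fix an iteration and drop its index. Write $\delta=f-f^*$ and

$$D^\ell=f(X^\ell)-f(y)-\langle\nabla f(y),X^\ell-y\rangle\ge0.$$

Since $x-y=\theta(z-\bar Z)$, smoothness and convexity give

$$\delta(x)\le(1-\theta)\sum_\ell p_\ell\big[\delta(X^\ell)-D^\ell\big]+\theta\langle\nabla f(y),z-x^*\rangle+\frac{L\theta^2}2\sum_\ell p_\ell\|z-Z^\ell\|^2.\tag{7}$$

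The update of $z$ gives the identity

$$\theta\langle g,z-x^*\rangle=L\theta^2\sum_\ell p_\ell\Big[\|Z^\ell-x^*\|^2-\|z-x^*\|^2-\|z-Z^\ell\|^2\Big].\tag{8}$$

The point $Z^\ell$ is fixed before $e^\ell$ is generated, so $\mathbb E\langle e^\ell,Z^\ell-x^*\rangle=0$. By Young's inequality,

$$-\theta\,\mathbb E\langle e^\ell,z-x^*\rangle\le\frac{L\theta^2p_\ell}2\mathbb E\|z-Z^\ell\|^2+\frac{\mathbb E\|e^\ell\|^2}{2Lp_\ell}.\tag{9}$$

Every smooth convex sample satisfies

$$\|\nabla f_i(X)-\nabla f_i(y)\|^2\le2L\big[f_i(X)-f_i(y)-\langle\nabla f_i(y),X-y\rangle\big].$$

Consequently $S^\ell\le4L(D^\ell+D^{\ell+1})$. This holds pathwise at every iteration of the block, even though $y$ may depend on $e^\ell$. By (5) and (6),

$$\sum_{\ell<J}\frac{\mathbb E\|e^\ell\|^2}{2Lp_\ell}\le\sum_{\ell<J}\frac{p_\ell}6\mathbb E(D^\ell+D^{\ell+1})\le\frac12\sum_\ell p_\ell\mathbb ED^\ell.$$

As $\theta\le1/2$, the terms $-D^\ell$ in (7) absorb this sum. Combining (7)–(9) yields

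$$\mathbb E\delta(x_k)\le(1-\theta)\sum_\ell p_\ell\mathbb E\delta(X_k^\ell)+L\theta^2\sum_\ell p_\ell\mathbb E\Big[\|Z_k^\ell-x^*\|^2-\|z_k-x^*\|^2\Big]+\frac{\rho\sigma^2}{2Lp_JB}.$$

Jensen's inequality on each block gives

$$\sum_k\delta(X_k^\ell)\le2^\ell\delta(x_{\rm in})+\sum_k\delta(x_k),$$

$$\sum_k\|Z_k^\ell-x^*\|^2\le2^\ell\|x_{\rm in}-x^*\|^2+\sum_k\|z_k-x^*\|^2.$$

Summing over $k$, dividing by $\theta N$, and using convexity and (6), we obtain

$$\mathbb E\delta(x_{\rm out})\le\frac{2J}{\theta N}\Big[\delta(x_{\rm in})+L\theta^2\|x_{\rm in}-x^*\|^2\Big]+\frac{3N\rho\sigma^2}{2JL\theta B'}.$$

Now $L\theta^2=\mu/4$, so the bracket is at most $\frac32\delta(x_{\rm in})$. Also $2^J\le2/\theta$, so $12J\le\theta N\le14J$. These two facts prove the lemma. ∎

**Strongly convex.** Run $K$ epochs. In epoch $j$, take the least integer $B\ge1$ with $B'\ge168\cdot2^j\rho\sigma^2/(\mu F)$. By induction, the expected gap after epoch $j$ is at most $2^{-j}F$. The ideal run therefore fails with probability at most $1/20$.

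In one epoch, the calls to Average take $O(N\beta(b+J))$ slots. There are $N/2^J$ sweeps.

- If $J=J_0$, Lemma 1(b) gives $(N/2^J)t_{\rm hit}\le2N\beta$.
- Otherwise $2^J\ge1/\theta$, so $N/2^J\le14J$.

Since $N=O(\Lambda\sqrt\kappa)$, the expected length of an epoch is

$$O\big(\Lambda(\Lambda+b)\beta\sqrt\kappa+\Lambda^2t_{\rm hit}\big)+B'.$$

The values of $B'$ sum to $O(\rho\sigma^2/(\mu\varepsilon))$ plus one slot per sweep, and $\Lambda+b=O(\log(\kappa K/\pi_{\min}))$. Stop at twenty times the resulting bound on the expected total length. Optimization, stopping and coupling each fail with probability at most $1/20$, which proves the upper bound.

**Convex.** Add $\frac\mu2\|x-x_0\|^2$ to every sample, with $\mu=\varepsilon/R$. The new samples are $2L$-smooth, and the initial gap is at most $LR/2$. An $\varepsilon/2$-solution of the new problem is an $\varepsilon$-solution of the original one, so the previous bound applies.

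**Non-convex.** Put $\eta=1/(2L\sqrt J)$ and $B=1$. The difference $Y_k^\ell-Y_k^{\ell+1}$ is either zero or the sum of the steps in the previous level-$\ell$ block. By Assumption 1 and Cauchy–Schwarz,

$$\sum_kS_k^\ell\le L^24^\ell\eta^2\sum_k\|g_k\|^2.$$

Errors from distinct calls are orthogonal in expectation, and $e_k^J=0$. Thus (5) gives

$$\sum_k\mathbb E\|g_k-\nabla f(x_k)\|^2\le\frac{JL^2\eta^2}{108}\sum_k\mathbb E\|g_k\|^2\le\frac12\sum_k\mathbb E\|g_k\|^2.$$

The function $f$ is $L$-smooth by Jensen's inequality, so

$$f(x_{k+1})\le f(x_k)-\frac\eta2\|\nabla f(x_k)\|^2-\frac\eta2(1-L\eta)\|g_k\|^2+\frac\eta2\|g_k-\nabla f(x_k)\|^2.$$

Summing gives $\frac1N\sum_k\mathbb E\|\nabla f(x_k)\|^2\le4\sqrt JLF/N$. Take $N=\lceil80\sqrt JLF/\varepsilon\rceil$.

There are at most $N/2^\ell$ calls at level $\ell<J$, because the first is skipped. There are at most $1+N/2^J$ sweeps. The expected time is $O(\Lambda t_{\rm hit}+N\beta(\Lambda+b))$, and we conclude as before.

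#### 3) Lower bounds

We take $x_0=0$ throughout.

**Proof of Lemma 4.** Consider the two-sided stationary walk. Switches in the two directions alternate, so each direction ends at a given time with the same probability $\omega$. The expected number of switches inside $T$ slots lies between $2\omega T-1$ and $2\omega T$. Reversing a path preserves its number of switches, so $P$ and $P^*$ have the same $\omega$.

Suppose that $\min_{\mathcal B}h(\cdot,v)-\max_{\mathcal A}h(\cdot,v)\ge s$ for some $v$. From any node of $\mathcal B$, the expected time to reach $\mathcal A$ is then at least $s$.

For $j\ge0$, consider the event that a switch into $\mathcal B$ ends at time $-j$ and the walk then avoids $\mathcal A$ through time $0$. These events are disjoint. By stationarity and the Markov property, their probabilities sum to at least $\omega s$. Hence $\omega\le1/s$, and the sets are $s$-separated. The same conclusion holds with $h^*$ in place of $h$. Two nodes attaining $t_{\rm hit}$ give the first claim.

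For the second claim, let $H$ be a function $h(\cdot,v)$ or $h^*(\cdot,v)$ with variance $\beta^2$, and let $H_0$ be a median of $H$. Put

$$Q=\max_{s>0}\ s\sqrt{\pi(|H-H_0|\ge s)}.$$

Then $|H-H_0|\le Q\pi_{\min}^{-1/2}$, and

$$\beta^2\le\int_0^\infty2s\,\pi(|H-H_0|\ge s)\,ds\le Q^2\Big(1+\ln\frac1{\pi_{\min}}\Big)\le Q^2\Lambda.$$

Take a maximizing $s$, which is at most $2t_{\rm hit}$ by Lemma 1(b). One of the sets $\{H\ge H_0+s\}$ and $\{H\le H_0-s\}$ has measure at least $Q^2/(2s^2)$, a number that is at most $1/2$. Pair it with $\{H\le H_0\}$ or $\{H\ge H_0\}$, respectively. This pair is $s$-separated and satisfies $s\sqrt m\ge Q/\sqrt2$. ∎

**The hitting-time term.** Choose $v$ with $\max_uh(u,v)=t_{\rm hit}$. If every start reached $v$ within $T$ slots with probability at least $1/2$, we would have $t_{\rm hit}\le2T$. So for $T<t_{\rm hit}/2$, some start misses $v$ with probability greater than $1/2$.

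In dimension one, give every node the loss $Lx^2/2$, and add $\pm\sqrt{2LF}\,x/\pi_v$ at node $v$. Both problems have initial gap $F$, and their solution sets are disjoint in the non-convex and strongly convex cases. When $v$ is missed, the output does not depend on the sign. The success probability is thus below $3/4$ for one of the signs. In both cases,

$$T^*\ge t_{\rm hit}/2.\tag{10}$$

**The statistical term.** In dimension one, let the samples at $v$ be $\mu x^2/2-\xi x$, with $\xi\sim\mathcal N(\pm2\sqrt{\mu\varepsilon}\,\pi_v/\rho,\ \sigma^2)$. The two global losses have initial gap $2\varepsilon$ and disjoint solution sets.

The Kullback–Leibler divergence between the laws of all samples drawn in $T$ slots is at most $8T\mu\varepsilon/(\rho\sigma^2)$. Success on both problems requires total variation at least $1/2$. Pinsker's inequality gives

$$T^*\ge\frac{\rho\sigma^2}{16\mu\varepsilon}.\tag{11}$$

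If only the holder computes, use the means $\pm2\sqrt{\mu\varepsilon}$ at all nodes. Only $T$ samples are drawn, and the same calculation gives the last claim of Corollary 1.

**Hiding a chain.** Let $q_1,\dots,q_M$ be uniformly random orthonormal vectors in $\mathbb R^d$, and let $\alpha>0$. Call $x$ *$r$-quiet* if $|\langle q_j,x\rangle|\le\alpha\|x\|/2$ for all $j>r$.

A *chain* consists of functions $\phi_1,\dots,\phi_M$, called links, with two properties:

- Link $j$ depends on the random vectors only through $q_1,\dots,q_j$.
- For $j\ge2$, link $j$ vanishes in a neighborhood of every $(j-2)$-quiet point.

Nodes in $\mathcal A$ own the odd links, and nodes in $\mathcal B$ own the even links. Each $f^v$ is a fixed function plus a fixed multiple of the sum of the links that $v$ owns. Queries are answered exactly.

**Lemma 5.** *Let $\mathcal A,\mathcal B$ be $s$-separated. Suppose that such a problem is admissible for all large $d$, with $M$ and $\alpha$ fixed, and that no $r$-quiet point is an $\varepsilon$-solution. Then $T^*\ge rs/4$.*

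*Proof.* Suppose $1\le T\le rs/4$. Start the walk from $\pi$, and condition on its path and on the algorithm's randomness.

Give the token an index, initially $0$. In each slot, it increases by one if the holder owns the link following the current index. Let $r_v$ be the token's index in the latest slot it spent at $v$. Before the first visit, set $r_v=1$ for $v\in\mathcal A$ and $r_v=0$ otherwise. Then $r_v$ never decreases, and $v$ never owns link $r_v+1$.

Consider the truncated execution in which node $v$'s queries are answered using only links up to $r_v$. By induction, the state of $v$ depends only on $q_1,\dots,q_{r_v}$, and the same holds for the token and its index.

Given these vectors, each later $q_j$ is uniform on the unit sphere of their orthogonal complement. By Markov's inequality, a query fails to be $r_v$-quiet with probability at most $4M/(\alpha^2(d-M))$. The same bound holds for the output. The number of queries does not depend on $d$, so for large $d$ all these points are quiet with probability at least $7/8$.

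On this event, every omitted link has index at least $r_v+2$ and vanishes near the query. The truncated and true executions therefore agree.

The final index is at most one plus the number of switches. By Markov's inequality, it is at most $r$ with probability at least $1/2$. The algorithm thus fails with probability at least $3/8$, and this remains true for some fixed start and fixed vectors. ∎

**Strongly convex.** Take either pair from Lemma 4, and define

$$\phi_1(x)=-\langle q_1,x\rangle,\qquad\phi_j(x)=\frac12\Big(\langle q_{j-1}-q_j,x\rangle-\alpha\sqrt{1+\|x\|^2}\Big)_+^2\quad(2\le j\le M).$$

These functions form a chain. Give every node the loss $\mu\|x\|^2$. Add $\frac{Lm}{8\pi(\mathcal A)}\sum_{j\text{ odd}}\phi_j$ on $\mathcal A$ and $\frac{Lm}{8\pi(\mathcal B)}\sum_{j\text{ even}}\phi_j$ on $\mathcal B$. Then

$$f(x)=\mu\|x\|^2+\frac{Lm}8\sum_j\phi_j(x).$$

The function $\sqrt{1+\|x\|^2}$ has gradient norm at most $1$ and Hessian norm at most $(1+\|x\|^2)^{-1/2}$. So for $j\ge2$, the Hessian of $\phi_j$ is almost everywhere either zero or within $O(\alpha)$ of $(q_{j-1}-q_j)(q_{j-1}-q_j)^\top$. These difference vectors are orthogonal for links of equal parity. For small $\alpha$, each $f^v$ is therefore $\mu$-strongly convex, with smoothness at most $3\mu+L/4\le L$.

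We first compute the minimizer $x^*=\sum_j\xi_jq_j$ at $\alpha=0$. Define $\gamma>0$ by $\cosh\gamma=1+8/(\kappa m)$. For a decreasing sequence, the optimality conditions are

$$\xi_{j-1}+\xi_{j+1}=2\xi_j\cosh\gamma\quad(2\le j\le M),\qquad\xi_{M+1}:=\xi_M,\qquad2\mu\sum_{j=1}^M\xi_j=\frac{Lm}8.$$

They are solved by the decreasing sequence $\xi_j\propto\cosh(\gamma(M+\frac12-j))$. Since $f$ is quadratic along the ray through $x^*$,

$$f(0)-f^*=\frac{Lm\xi_1}{16}=\mu\xi_1\sum_j\xi_j.$$

For fixed $r$, dominated convergence as $M\to\infty$ gives

$$\frac{\frac\mu2\sum_{j>r}\xi_j^2}{f(0)-f^*}\longrightarrow\frac{e^{-2\gamma r}}{2(1+e^{-\gamma})}>\frac{e^{-2\gamma r}}4.$$

For $\alpha>0$, the minimizer lies in the span of the $q_j$ by symmetry. Its coordinates and the initial gap do not depend on $d$. By uniform strong convexity, they converge to the values above as $\alpha\to0$.

An $r$-quiet point $x$ either has $\|x-x^*\|\ge\|x^*\|$, or has $|\langle q_j,x\rangle|\le\alpha\|x^*\|$ for all $j>r$. Choosing $M$ large and then $\alpha$ small, every $r$-quiet point therefore satisfies

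$$f(x)-f^*\ge\frac\mu2\|x-x^*\|^2\ge\frac15e^{-2\gamma r}\big(f(0)-f^*\big).$$

Replacing $f^v(x)$ by $\tau^2f^v(x/\tau)$, for a suitable $\tau>0$, makes the initial gap equal to $F$. This preserves $L$, $\mu$ and the chain properties.

Apply Lemma 5 with the largest integer $r<\ln(F/5\varepsilon)/(2\gamma)$. It gives $T^*\ge rs/4$, while (10) gives $T^*\ge s/4$. Averaging the two,

$$T^*\ge\frac s{16\gamma}\ln\frac F{5\varepsilon}.$$

We have both $\gamma\le4/\sqrt{\kappa m}$ and $\gamma\le\ln(2+4/\pi_{\min})\le\Lambda$. The singletons of Lemma 4 give $T^*=\Omega(t_{\rm hit}K/\Lambda)$. The second pair gives $T^*=\Omega(\beta K\sqrt{\kappa/\Lambda})$. Together with (11), this proves the lower bound.

**Convex.** Use the strongly convex bound with $F=20\varepsilon$ and $\mu=40\varepsilon/R$. Then $\kappa\ge4$ and $\|x^*\|^2\le2F/\mu=R$, so these problems belong to the convex class.

**Non-convex.** Let $\Psi(t)=\exp(1-(2t-1)^{-2})$ for $t>1/2$ and $\Psi(t)=0$ otherwise. Let $\Phi(t)=\sqrt e\int_{-\infty}^te^{-z^2/2}dz$. For $y\in\mathbb R^M$, put

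$$\psi_1(y)=-\Psi(1)\Ph(y_1),\qquad\psi_j(y)=\Psi(-y_{j-1})\Phi(-y_j)-\Psi(y_{j-1})\Phi(y_j)\quad(j\ge2).$$

We use two facts from [20, Lemmas 1 and 2]:

- $\Psi$ and $\Phi$ are smooth and bounded, with bounded first and second derivatives.
- If $|y_M|<1$, then some $k$ satisfies $|y_k|<1$ and $|\partial_k\sum_j\psi_j(y)|>1$.

Fix a smooth cutoff $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. With $y_j=\langle q_j,x\rangle$, define

$$\phi_j(x)=\chi(\|x\|/\Gamma)\,\psi_j(y)+\mathbf 1_{\{j=1\}}\|x\|^2/4.$$

For $\alpha=1/(4\Gamma)$, these functions form a chain. Indeed, a $(j-2)$-quiet point either has $\|x\|>3\Gamma$ or has $|y_{j-1}|\le3/8$.

Choose $\Gamma$ large in terms of $M$. Terms $\psi_j$ of equal parity use disjoint coordinates, so both parity sums of the links are $C_0$-smooth for an absolute constant $C_0$. After enlarging $C_0$, the sum $\phi=\sum_j\phi_j$ also satisfies $\phi(0)-\inf\phi\le C_0M$.

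Every $(M-1)$-quiet point has $\|\nabla\phi(x)\|\ge1/2$. For $\|x\|<\Gamma$, this follows from the second fact, since the quadratic changes the relevant derivative by less than $1/2$. For $\|x\|\ge\Gamma$, we have $\|\nabla\phi(x)\|\ge\Gamma/2-O(M)$.

Take the second pair of Lemma 4, and choose $A,\tau>0$ with

$$A/\tau=3\sqrt\varepsilon,\qquad A/\tau^2=L\sqrt m/(2C_0).$$

Set $f^v(x)=\frac A{\pi(\mathcal A)}\sum_{j\text{ odd}}\phi_j(x/\tau)$ on $\mathcal A$, set $f^v(x)=\frac A{\pi(\mathcal B)}\sum_{j\text{ even}}\phi_j(x/\tau)$ on $\mathcal B$, and set $f^v=0$ elsewhere. Then $f(x)=A\phi(x/\tau)$, and Assumption 1 holds because $(AC_0/\tau^2)^2\cdot2/m\le L^2$.

The initial gap is at most $F$ if we take

$$M=\lfloor M'\rfloor,\qquad M'=\frac F{C_0A}=\frac{\sqrt m\,LF}{18C_0^2\varepsilon}.$$

If $M\ge2$, no $(M-1)$-quiet point is an $\varepsilon$-solution, and Lemma 5 gives $T^*\ge(M'-2)s/4$. This inequality is trivial if $M<2$. Adding twice the inequality $T^*\ge s/4$ from (10) gives

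$$T^*\ge\frac{M's}{12}=\Omega\Big(\frac\beta{\sqrt\Lambda}\cdot\frac{LF}\varepsilon\Big).$$

Together with (10), this establishes the last lower bound of Theorem 1. ∎
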